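# How many faces can be recognized when classes interact? Performance extrapolation beyond marginal classifiers

Claude

*Autonomous unpublished manuscript*

## Abstract

Recognition systems are tested on few classes and deployed on many. When each class is scored separately, the expected accuracy on $k$ classes is the $(k-1)$th moment of a conditional accuracy distribution. Is there such a formula when classes interact? We prove one for every classifier whose decision has a stable support of at most $d$ competing classes. Examples include nearest-neighbor voting, shortlists with arbitrary rerankers, sparse representation, and certain trees and learned metrics. The order of the moments becomes a power $s$ of the number of classes, where $s$ bounds how many new classes are needed to overturn a support. The exponent is optimal. We then determine, up to constants depending only on $s$, how far the accuracy curve can be extrapolated. For fixed $d$ and $s$, knowing it to precision $\delta$ on up to $k$ classes determines the accuracy on $K$ classes, with vanishing error, exactly when $K=o(k\min\{k,\log(1/\delta)\}^{1/s})$.

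## 1 Introduction

A face recognition system compares a query with a gallery of enrolled people. Its designer can measure accuracy on small galleries, but needs to know it on large ones. Zheng, Achanta and Benjamini [1, Theorem 3.1] linked the two for *marginal* classifiers, which score each class from its own data and return the highest score. If classes are sampled independently, the expected accuracy on $k$ classes is

$$p_k=\mathbf E[U^{k-1}] \tag{1}$$

for a random variable $U\in[0,1]$ that does not depend on $k$.

Many systems are not marginal. They let neighbors vote, rerank a shortlist jointly, or fit a metric to the gallery. The paper [1] announces that some other classifiers are asymptotically marginal, but gives no proof. Its journal version [2] lists nearest-neighbor voting and trees among the methods outside the theory, and Slavutsky and Benjamini [3] name non-marginal classifiers as an open direction.

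We extend (1) to a family of such classifiers, described by two integers $d$ and $s$. With a Poisson($\lambda$) number of competing classes, the expected accuracy is exactly

$$\sum_{j=0}^d\frac{\lambda^j}{j!}\,\mathbf E\big[U_j^{\lambda^s}\big].$$

The same expression at $\lambda=k-1$ gives $p_k$ to within $2d^2/(k-1)$. The main new step is Lemma 3.2: the probability that a Poisson sample avoids a family of sets of size at most $s$ is completely monotone in $\lambda^s$. Section 4 derives matching upper and lower bounds on the range of extrapolation.

### 1.1 Earlier work

Formula (1) is developed in [1, 2, 3], which attribute a heuristic precursor to Kay et al. [4]. Extrapolation of ordinary moments is well understood. For binomial mixtures observed through $m$ counts of $B$ trials, Zhang, Wen and Chen [5] show that the $N$th moment is estimable exactly when $N=o(\min\{B^2,B\log m\})$. Related results concern unseen species [6, 7] and completely monotone functions [8]. The case $d=s=1$ of Section 4 is a counterpart of these results. The new features are the dependence on $d$ and $s$ and the application to classifiers for which (1) is false.

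Condition (S1) below is the stability property of sample compression [9]. For $s=1$, condition (S2) is essentially the non-associativity of Campi and Garatti [10], and summing over supports is the argument of Clarkson and Shor [11]. That argument treats new points independently, which is impossible for $s\ge2$. The closest result to Lemma 3.2 that we know is that $\mu_p(\mathcal A)/p^s$ decreases in $p$ when the increasing family $\mathcal A$ has minimal sets of size at most $s$; see [12]. Our use of complex analysis follows [7], and our use of Blaschke products adapts an idea of Newman [13].

## 2 The recognition problem

A class $z$ consists of a parameter, a training set and a label. Classes are drawn independently from a law $\pi$ on a standard Borel space. Labels are uniform on $[0,1]$ and serve to break ties. We order finite sets of classes by size and then lexicographically by sorted labels, and write $\prec$ for this order. All maps and families are assumed measurable.

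A query $Y$ is drawn from a true class $Z_0\sim\pi$, and may include a random seed. The *rivals* $Z_1,Z_2,\ldots$ are i.i.d. from $\pi$ and independent of $(Y,Z_0)$. A classifier receives the query and an unordered gallery, and returns a class or abstains. Given $(Y,Z_0)$, let $F(S)\in\{0,1\}$ indicate that it returns $Z_0$ on the gallery $S\cup\{Z_0\}$. A *system* is a classifier together with these laws.

### 2.1 Supports

**Definition 2.1.** Let $1\le s\le d$. A system has *order* $(d,s)$ if each set $S$ of rivals has a *support* $W(S)\subseteq S$ with $|W(S)|\le d$, where $W$ may depend on $(Y,Z_0)$, such that the following hold almost surely for all finite $S,T,B\subseteq\{Z_1,Z_2,\ldots\}$.

- **(S1)** If $W(S)\subseteq T\subseteq S$, then $W(T)=W(S)$ and $F(T)=F(S)$.
- **(S2)** If $W(B\cup T')=B$ for every $T'\subseteq T$ with $|T'|\le s$, then $W(B\cup T)=B$.

Condition (S1) says that rivals outside the support can be deleted without effect. It implies the converse of (S2). It also implies (S2) with $s=d$. Indeed, if $W(B\cup T)=B'\ne B$, then $T'=B'\setminus B$ already gives $W(B\cup T')=B'$. Thus (S2) only records when a smaller exponent is available.

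A system is *$s$-monotone* if adding rivals never corrects an error, and every $S$ with $F(S)=0$ has a subset $T$ with $|T|\le s$ and $F(T)=0$. Such a system has order $(s,s)$: let $W(S)$ be the first such $T$, or the empty set if there is none. Marginal classifiers are $1$-monotone.

### 2.2 Examples

Call a classifier *greedy* if it works in $D$ rounds as follows. In each round it picks the best set of at most $s$ gallery classes, possibly empty, under a strict ranking determined by the query and the earlier picks. Its answer depends only on the query and the picks.

**Proposition 2.2.** *A greedy classifier has order $(Ds,s)$.*

**Proof.** Let $W$ consist of the picked rivals. Deleting other rivals changes no pick, which gives (S1).

Assume the hypothesis of (S2) and run the classifier with rivals $B\cup T$. Suppose some pick contains rivals outside $B$, and let $T'$ be those rivals in the first such pick. The run on $B\cup T'$ makes the same picks up to and including that one, contradicting $W(B\cup T')=B$. Hence $W(B\cup T)\subseteq B$, and (S1) gives $W(B\cup T)=W(B)=B$. □

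In particular, order $(m,1)$ holds for $m$-nearest-neighbor voting, for any joint reranking of the top $m$ classes under a marginal score, and for classification from $m$ steps of orthogonal matching pursuit. Consider also a tree of depth $D$ that splits each cell by the bisector of its two farthest training points and uses the nearest neighbor in the leaf. It has order $(2D+2,2)$.

Two further examples use the whole gallery in an optimization problem.

*Sparse representation* [14]. Regress a query in $\mathbb R^q$ on all training vectors by the lasso, and choose among the classes with nonzero coefficients by their residuals. Assume that solutions are unique. The active vectors are then linearly independent, so at most $q$ rivals are active. Take these as the support. Deleting inactive vectors preserves the solution, and the optimality conditions can be checked one new vector at a time. The order is $(q,1)$.

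*Learned metrics.* Fit a shared vector $\theta$ by minimizing a fixed strictly convex function subject to continuous convex constraints, each involving at most two classes. Then classify by class scores computed with $\theta$. Assume that a solution exists and that at most $D$ constraints are tight. Let the support consist of the rivals in tight constraints, together with the winner if it is a rival. Deleting slack constraints preserves $\theta$, which gives (S1). Under the hypothesis of (S2), every new constraint is slack at the old $\theta$ and no new class wins, so the support is unchanged. The order is $(2D+1,2)$.

Softmax regression, linear discriminant analysis and one-vs-one voting over the whole gallery need not have bounded supports, and we make no claim about them.

## 3 Performance extrapolation

### 3.1 Problem formulation

The expected accuracy on $n+1$ classes is $p_{n+1}=\mathbf E F(\{Z_1,\ldots,Z_n\})$. Let $\Pi_\lambda$ be a set of Poisson($\lambda$) many independent rivals, and define

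$$\bar p(\lambda)=\mathbf E F(\Pi_\lambda)=e^{-\lambda}\sum_{n\ge0}p_{n+1}\frac{\lambda^n}{n!}.$$

This entire function determines every $p_k$.

We use two standard facts. The Mecke formula [15, Theorem 4.4] states that for $g\ge0$,

$$\mathbf E\sum_{B\subseteq\Pi_\lambda,\ |B|=j}g(B,\Pi_\lambda)=\frac{\lambda^j}{j!}\,\mathbf E\,g(B_j,B_j\cup\Pi_\lambda), \tag{2}$$

where $B_j$ consists of $j$ further independent classes.

A function $J$ on $(0,\infty)$ is *completely monotone* if $(-1)^rJ^{(r)}\ge0$ for all $r\ge0$. By Bernstein's theorem, a completely monotone $J\le1$ has the form $J(x)=\mathbf E[U^x]$ with $U\in[0,1]$. This class is closed under pointwise limits [16, Chapter 1].

### 3.2 The moment formula

**Theorem 3.1.** *Consider a system of order $(d,s)$.*

*(a) There are random variables $U_0,\ldots,U_d\in[0,1]$ such that, for all $\lambda>0$,*

$$\bar p(\lambda)=\sum_{j=0}^d\frac{\lambda^j}{j!}\,\mathbf E\big[U_j^{\lambda^s}\big]. \tag{3}$$

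*(b) If the system is $s$-monotone, then $\bar p(\lambda)=\mathbf E[U^{\lambda^s}]$ for a single $U\in[0,1]$.*

*(c) For every $n\ge1$, $\ |p_{n+1}-\bar p(n)|\le2d^2/n$.*

*(d) If $s=1$, there are subprobability measures $\mu_j$ on $[0,1]$ such that, for all $n\ge0$,*

$$p_{n+1}=\sum_{j=0}^{\min(d,n)}\binom nj\int u^{n-j}\,\mu_j(du).$$

The proof rests on the next lemma. A set *avoids* a family $H$ if it contains no member of $H$ as a subset.

**Lemma 3.2.** *Let $H$ be a family of sets of at most $s$ classes, and let $I_H(\lambda)=\Pr[\Pi_\lambda\text{ avoids }H]$. Then $J_H(x)=I_H(x^{1/s})$ is completely monotone.*

**Proof.** Let $b_n$ be the probability that $n$ independent classes avoid $H$. Then $I_H(\lambda)=e^{-\lambda}\sum b_n\lambda^n/n!$ is entire and bounded in modulus by $e^{2|\lambda|}$. Each derivative of $J_H$ is therefore bounded on compact subsets of $(0,\infty)$, uniformly in $H$. This justifies differentiating averages over $H$.

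Differentiating the series gives

$$-I_H'(\lambda)=\int\Pr[\Pi_\lambda\text{ avoids }H,\ \Pi_\lambda\cup\{z\}\text{ does not}]\,\pi(dz).$$

On this event some $A\subseteq\Pi_\lambda$ with $|A|\le s-1$ satisfies $A\cup\{z\}\in H$. Exactly one such $A$ comes first under $\prec$. The indicator of the event is thus

$$\sum_{A\subseteq\Pi_\lambda,\ |A|\le s-1}\mathbf 1\{A\cup\{z\}\in H\}\ \mathbf 1\{\Pi_\lambda\text{ avoids }G_{z,A}\},$$

where

$$G_{z,A}=H\cup\{A':A'\prec A,\ A'\cup\{z\}\in H\}.$$

The set $A\cup\Pi_\lambda$ avoids $G_{z,A}$ exactly when $\Pi_\lambda$ avoids

$$H_{z,A}=\{E\setminus A:E\in G_{z,A}\}.$$

This is again a family of sets of size at most $s$. It may contain the empty set, in which case its avoidance probability is zero. Applying (2) and substituting $\lambda=x^{1/s}$, we obtain

$$-J_H'(x)=\frac1s\sum_{j=0}^{s-1}\frac{x^{-(s-1-j)/s}}{j!}\,\mathbf E\Big[\mathbf 1\{B_j\cup\{Z\}\in H\}\,J_{H_{Z,B_j}}(x)\Big], \tag{4}$$

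with $Z\sim\pi$ independent of $B_j$.

We now prove by induction on $r$ that $(-1)^iJ_H^{(i)}\ge0$ for all $i\le r$, simultaneously for all such families $H$. The case $r=0$ is clear. Every power of $x$ in (4) has a nonpositive exponent, so it is completely monotone. Differentiate (4) $r$ times and multiply by $(-1)^r$. By Leibniz's rule and the induction hypothesis, every term on the right is nonnegative. Hence $(-1)^{r+1}J_H^{(r+1)}\ge0$. □

**Proof of Theorem 3.1.** (a) By (S1),

$$F(S)=\sum_{B\subseteq S,\ |B|\le d}F(B)\,\mathbf 1\{W(S)=B\}. \tag{5}$$

By (S2) and its converse, $W(B\cup\Pi_\lambda)=B$ exactly when $\Pi_\lambda$ avoids

$$H(B)=\{T:|T|\le s,\ W(B\cup T)\ne B\}.$$

Applying (2) conditionally on $(Y,Z_0)$ gives

$$\bar p(\lambda)=\sum_{j=0}^d\frac{\lambda^j}{j!}\,\mathbf E\big[F(B_j)J_{H(B_j)}(\lambda^s)\big].$$

By Lemma 3.2, each expectation is a completely monotone function of $\lambda^s$ bounded by one. Bernstein's theorem gives (3).

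(b) Here $F(S)=1$ exactly when $S$ avoids $\{T:|T|\le s,\ F(T)=0\}$. Apply Lemma 3.2, average over $(Y,Z_0)$, and use Bernstein's theorem.

(c) For distinct $u,v\in S$, consider

$$F(S)-F(S\setminus\{u\})-F(S\setminus\{v\})+F(S\setminus\{u,v\}).$$

This vanishes if neither point is in $W(S)$, and has modulus at most $2$ if both are. If only $u$ is in $W(S)$, its modulus is at most $\mathbf 1\{v\in W(S\setminus\{u\})\}$. The moduli therefore sum to at most $4d^2$ over ordered pairs. Writing $a_i=p_{i+1}$, exchangeability gives

$$|a_i-2a_{i-1}+a_{i-2}|\le\frac{4d^2}{i(i-1)}\qquad(i\ge2).$$

Let $h_i=\sum_{l=1}^i1/l$. Both sequences $\pm a_i-4d^2h_i$ are convex. Jensen's inequality for $P\sim\text{Poisson}(n)$ yields

$$|\mathbf E a_P-a_n|\le4d^2(h_n-\mathbf E h_P).$$

With $\gamma$ denoting Euler's constant, $\mathbf E h_P=\int_0^n(1-e^{-t})\,dt/t\ge\log n+\gamma$, while $h_n\le\log n+\gamma+1/(2n)$. This proves (c).

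(d) Put $v(B)=\pi\{z:W(B\cup\{z\})=B\}$. Taking expectations in (5) and using (S2) and its converse with $s=1$ gives

$$p_{n+1}=\sum_j\binom nj\mathbf E\big[F(B_j)\mathbf 1\{W(B_j)=B_j\}\,v(B_j)^{n-j}\big].\qquad\square$$

For a marginal classifier, use the support defined for $1$-monotone systems. Only $j=0$ contributes in (d), and $v(\emptyset)$ is the conditional accuracy. This recovers (1).

### 3.3 Properties of the accuracy curve

**Corollary 3.3.** *For a system of order $(d,s)$ and complex $x$ with $\operatorname{Re}x>0$,*

$$|\bar p(x^{1/s})|\le\big(|x|/\operatorname{Re}x\big)^{d/s}.$$

**Proof.** Formula (3) extends to $\lambda=x^{1/s}$ by analytic continuation. Its $j$th term has modulus at most $(|x|/\operatorname{Re}x)^{j/s}$ times the same term at $\operatorname{Re}x$. The latter terms are nonnegative and sum to at most one. □

For the converse results we need a supply of systems. Let $\tau_{m,x}$ be the $m$th smallest of $x$ independent standard exponential variables.

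**Lemma 3.4.** *Let $m,s,N\ge1$, let $\varepsilon>0$, and let $g:[0,\infty)\to[0,1]$. There is a system of order $(ms,s)$ such that, for all $i\le N$, $p_{i+1}$ is within $\varepsilon$ of $\mathbf E g(\tau_{m,x})$, where $x=\binom is$. For $x<m$ this expectation is read as $1$. If $m=1$ and $g$ is nondecreasing, the system is $s$-monotone.*

**Proof.** Divide the labels into $Q$ equal bins. The query consists of the true label, a uniform variable $\xi$, and a table with one standard exponential entry for each multiset of $s$ bins, all independent.

The classifier first finds the class named in the query. It gives each $s$-set of other classes the entry of its bins, and picks the $m$ sets with the smallest entries, breaking ties by $\prec$. It returns the named class if fewer than $m$ sets exist, or if $\xi\le g(\text{last entry picked})$. Otherwise it returns a member of the first set picked.

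This classifier is greedy, and finding the named class adds no rival to the support. With probability at least $1-N^2/Q$ the rivals occupy distinct bins, and then their entries are independent. Take $Q\ge N^2/\varepsilon$.

If $m=1$ and $g$ is nondecreasing, the classifier errs exactly when some $s$-set has $g(\text{entry})<\xi$. This gives the last claim. □

**Theorem 3.5.** *A function $\varphi$ on $(0,\infty)$ is the pointwise limit of $t\mapsto p_{\lfloor tn\rfloor+1}$ along a sequence of $s$-monotone systems, indexed by $n$, if and only if $\varphi(t)=\mathbf E[U^{t^s}]$ for some $U\in[0,1]$.*

**Proof.** Theorem 3.1(b) implies $|\bar p'(\lambda)|\le s/\lambda$. Together with (c), this gives $p_{\lfloor tn\rfloor+1}-\bar p(tn)\to0$. So any limit is completely monotone in $t^s$ and bounded by one.

Conversely, apply Lemma 3.4 with $m=1$, $N=n^2$, $\varepsilon=1/n$ and $g(\tau)=\Pr[-\log U\le\tau\binom ns]$. Then $\mathbf E g(\tau_{1,x})=\mathbf E[U^{x/\binom ns}]$, and $\binom{\lfloor tn\rfloor}s/\binom ns\to t^s$. □

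The limit $e^{-t^s}$ is not convex in $t^{s'}$ for any $0<s'<s$. Hence the exponent in Theorem 3.1(b) cannot be lowered, and for $s\ge2$ formula (1) fails even asymptotically.

## 4 Nonparametric extrapolation

Suppose that $p_1,\ldots,p_k$ are known approximately and we want $p_K$. Put $n=k-1$ and $N=K-1$, and assume $d\le n<N$. For $0<\delta\le1/e$, define

$$\Delta=\sup\Big\{|p_K-\tilde p_K|:\ \max_{j\le k}|p_j-\tilde p_j|\le\delta\Big\},$$

where the supremum is over pairs of systems of order $(d,s)$.

This quantity is the best possible worst-case error, up to a factor of two. Given estimates of $p_1,\ldots,p_k$ accurate to $\delta/2$, any system of order $(d,s)$ that fits them to $\delta/2$ predicts $p_K$ to within $\Delta$. No rule using only this information can guarantee an error below $\Delta/2$.

Set

$$L=\min\{n,\log(1/\delta)\},\qquad R=\begin{cases}(L/d)^{1/2},&L\le d,\\ (L/d)^{1/s},&L>d.\end{cases}$$

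**Theorem 4.1.** *There are constants $c,C>0$, depending only on $s$, such that:*

*(i) if $N\le n(1+cR)$, then $\Delta\le2\exp\{-cL(n/N)^s\}+Cd^2/n$;*

*(ii) if $N\ge n(1+CR)$, then $\Delta\ge1/2$;*

*(iii) if $N\ge2n$, then $\Delta\ge\frac12\exp\{-24L(n/N)^s\}$.*

Thus, when $L\to\infty$ and $d=o(\sqrt k)$, the number of classes that can be added is of order $kR$. We prove (i) in Section 4.1 and the other parts in Section 4.2.

### 4.1 Upper bound

Suppose $g$ is analytic with $|g|\le1$ on $\operatorname{Re}\zeta>0$, and $|g|\le e^{-\ell}$ on $[1,\infty)$. The three-lines theorem for $g(\sin\xi)$ on the strip $0<\operatorname{Re}\xi\le\pi/2$ gives

$$|g(u)|\le e^{-(2\ell/\pi)\arcsin u}\le e^{-2\ell u/\pi}\qquad(0<u\le1). \tag{6}$$

**Proof of (i).** Let $A=20(2e)^s$ and $c=1/(2sA)$. We may assume $n\ge4s^2Ad$, since otherwise the claim is trivial for $C\ge4s^2A$.

Put $\eta=\sqrt{L/n}\le1$ and $\lambda_0=ne^{-\eta}$. For $\lambda\le\lambda_0$, the Chernoff bound gives

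$$\Pr[\text{Poisson}(\lambda)>n]\le e^{-n(\eta-1+e^{-\eta})}\le e^{-L/3}.$$

Take two systems as in the definition of $\Delta$. Let $G(w)$ be half the difference of their functions $\bar p$ at $\lambda_0w^{-1/s}$. Then $|G|\le e^{-L/3}$ on $[1,\infty)$. By Corollary 3.3, $|G(w)|\le(|w|/\operatorname{Re}w)^d$ on the right half-plane. We must bound $G(1/t)$, where

$$t=(N/\lambda_0)^s\le e^s(N/n)^s.$$

*Case $L\ge Ad$.* Here $N/n\le2(L/(Ad))^{1/s}$, so $d\le L/(20t)$. Put $b=1/(2t)$ and apply (6) to $(b/(b+\zeta))^dG(b+\zeta)$ at $\zeta=b$. This gives

$$|G(1/t)|\le2^de^{-L/(3\pi t)}\le e^{-L/(20t)}.$$

*Case $L<Ad$.* Put $\phi=\sqrt{L/(Ad)}<1$. Then $R\le A\phi$ and $\eta\le\phi/(2s)$, so $\log t\le scR+s\eta\le\phi$. On the sector $|\arg w|\le\phi$ we have $|G|\le(\cos\phi)^{-d}\le e^{d\phi^2}$. Apply (6) to $e^{-d\phi^2}G(\zeta^{2\phi/\pi})$ at $\zeta=t^{-\pi/(2\phi)}\ge e^{-\pi/2}$. This gives

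$$|G(1/t)|\le e^{L/A-L/24}\le e^{-L/40}.$$

In both cases $|G(1/t)|\le\exp\{-cL(n/N)^s\}$. By Theorem 3.1(c), $|p_K-\tilde p_K|\le2|G(1/t)|+4d^2/N$. □

### 4.2 Lower bounds

Let $M=\binom ns$ and $M'=\binom Ns$, so that $M'/M\ge(N/n)^s$. Fix a positive integer $m\le d/s$, and note that $m\le n/s\le M$. Put $\omega(\tau)=(e^\tau-1)^{m-1}$. For a real function $h$ with $|h|\le1$ and an integer $x\ge m$, the density of $\tau_{m,x}$ gives

$$E(x):=\mathbf E h(\tau_{m,x})=m\binom xm\int_0^\infty h(\tau)\omega(\tau)e^{-x\tau}\,d\tau. \tag{7}$$

Call $x$ *observed* if $x=\binom is\ge m$ for some $i\le n$. Applying Lemma 3.4 to $g=(1\pm h)/2$ and letting $\varepsilon\to0$ shows that

$$|E(x)|\le\delta/2\ \text{ for all observed }x\quad\Longrightarrow\quad\Delta\ge E(M'). \tag{8}$$

We next build a filter that suppresses the observed values. Define

$$\Theta(x)=\prod_l\frac{x-x_l}{x+x_l}$$

with the following zeros. If $L=n$, take $\binom is$ for $s\le i\le n$. Otherwise take $M2^{-i}$ for $0\le i\le\log_2M$, each with multiplicity $\lceil L\rceil$. In the second case, every $x\in[1,M]$ is within a factor of two of a zero, so $|\Theta(x)|\le3^{-L}$. In both cases,

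$$|\Theta(x)|\le\delta\ \text{ for observed }x,\qquad 2\sum_lx_l\le a:=8LM.$$

The function $\Theta-1$ is the Laplace transform of a real, exponentially decaying function $\vartheta$ on $[0,\infty)$. The operator $\mathcal T\chi=\chi+\vartheta*\chi$ multiplies Laplace transforms by $\Theta$. It is causal: the values of $\mathcal T\chi$ on $[0,r]$ depend only on those of $\chi$ there.

On the imaginary axis each factor of $\Theta$ has modulus one, so $|\Theta(iy)-1|\le\min\{2,a/|y|\}$. Plancherel's theorem gives $\|\vartheta\|_2^2\le4a/\pi\le2a$, and hence

$$\|\vartheta*\chi\|_\infty\le\sqrt{2a}\,\|\chi\|_2. \tag{9}$$

For $\operatorname{Re}x\ge2M$ we also have

$$|\Theta(x)|^{-1}\le\prod_l\Big(1+\frac{4x_l}{\operatorname{Re}x}\Big)\le e^{2a/\operatorname{Re}x}. \tag{10}$$

**Proof of (iii).** Take $m=1$ and $h=\mathcal T\chi$ with $\chi(\tau)=e^{-a\tau}/2$. By (9), $|h|\le1$. By (7),

$$E(x)=\frac{x\,\Theta(x)}{2(x+a)},$$

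so (8) applies. Since $M'\ge2M$, inequality (10) gives

$$E(M')\ge\tfrac12e^{-3a/M'}\ge\tfrac12e^{-24L(n/N)^s}.\qquad\square$$

**Proof of (ii).** Take $m=\lfloor d/s\rfloor\ge d/(2s)$. We have $(1+CR)^s\ge1+\max\{CR,(CR)^s\}$. So, given any absolute constant $C_0$, a large enough $C$ ensures

$$M'/M\ge1+C_0\big(L/m+\sqrt{L/m}\big). \tag{11}$$

*Case $L<m$.* Since $m\le n$, we have $L=\log(1/\delta)$. Put $\beta=4\sqrt{L/m}<4$ and $q=me^{-\beta}/M$. Let $h$ be the indicator of $[0,-\log(1-q)]$, so that $E(x)=\Pr[\text{Binomial}(x,q)\ge m]$. For $x\le M$, the Chernoff bound gives

$$E(x)\le e^{-m(\beta-1+e^{-\beta})}\le e^{-3m\beta^2/16}=e^{-3L}\le\delta/2.$$

For large $C_0$, (11) gives $M'/M\ge(1+\beta)e^\beta$, so $M'q\ge m(1+\beta)$. By Chebyshev's inequality,

$$1-E(M')\le\frac{1+\beta}{m\beta^2}\le\frac5{16}.$$

Now apply (8).

*Case $L\ge m$.* We construct an $h$ that equals one near zero and for which the Laplace transform of $h\omega$ contains the factor $\Theta$. Set

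$$r=\frac{m^2}a\le\frac m{8M}\le\frac18,\qquad r_0=e^{-8}r,\qquad\psi=\omega\,\mathbf 1_{[0,r_0]}.$$

Convexity of $e^\tau-1$ gives $\omega(r_0)\le e^{-8(m-1)}\omega(r)$. Therefore $\|\psi\|_2\le e^{4-8m}\sqrt r\,\omega(r)$.

Let $\psi^*=\mathcal T^{-1}\psi$, where $\mathcal T^{-1}$ is the causal filter with multiplier $1/\Theta$. Put $\sigma=a/m\ge8M$. Plancherel's theorem on the line $\operatorname{Re}x=\sigma$, together with (10), gives

$$\|e^{-\sigma\tau}\psi^*\|_2\le e^{2m}\|\psi\|_2.$$

Since $\sigma r=m$, the truncation $\chi=\psi^*\mathbf 1_{[0,r]}$ satisfies

$$\|\chi\|_2\le e^{4-5m}\sqrt r\,\omega(r). \tag{12}$$

Define $h=(\mathcal T\chi)/\omega$. By causality, $h=1$ on $(0,r_0]$ and $h=0$ on $(r_0,r]$. For $\tau>r$, inequalities (9) and (12) give

$$|h(\tau)|\le\sqrt{2ar}\,e^{4-5m}=\sqrt2\,m\,e^{4-5m}\le1.$$

For observed $x$, use $\|\chi\|_1\le\sqrt r\,\|\chi\|_2$ and $\omega(r)\le(2r)^{m-1}$ in (7):

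$$|E(x)|\le m\Big(\frac{eM}m\Big)^m\delta\,\|\chi\|_1\le\frac\delta2\,m\,e^{4-5m}\Big(\frac{2eMr}m\Big)^m\le\frac\delta2.$$

Finally, take $C_0\ge128e^8$. Then $M'\ge2m$, so $\mathbf E\tau_{m,M'}=\sum_{i=0}^{m-1}(M'-i)^{-1}\le2m/M'$. Markov's inequality and (11) give

$$\Pr[\tau_{m,M'}>r_0]\le\frac{16e^8LM}{mM'}\le\frac18.$$

Hence $E(M')\ge3/4$, and (8) completes the proof. □

### 4.3 Consequences

**Corollary 4.2.** *Fix $d$ and $s$, and let $k\to\infty$ and $\delta\to0$. Then $\Delta\to0$ if and only if $K=o(kL^{1/s})$.*

**Proof.** Sufficiency follows from (i). If the condition fails, then along a subsequence $N/n\to\infty$ and $L(n/N)^s$ is bounded. Part (iii) keeps $\Delta$ away from zero. □

To connect this with data, take $k$ test classes with one query each. Estimate $p_j$ without bias by the test accuracy averaged over all subgalleries of size $j$, as in [2]. Suppose that replacing one class and its query changes the number of correct answers in any subgallery by at most $b$. Each estimate then changes by at most $b/k$. By McDiarmid's inequality, all the estimates are within $\delta/2$ with probability at least $1-2k\exp\{-k\delta^2/(2b^2)\}$.

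If $b\le k^{1/2-\alpha}$ for a fixed $\alpha>0$, we may take $\delta=k^{-\alpha/2}$, so that $L\asymp\log k$. The ranges of extrapolation are then as follows.

| Order | Example | Scale of $K-k$ |
|---|---|---|
| $(d,1)$ with $d\le\log k$ | short shortlist | $k(\log k)/d$ |
| $(d,1)$ with $\log k\le d=o(\sqrt k)$ | long shortlist | $k\sqrt{(\log k)/d}$ |
| $(d,2)$ with $d=o(\sqrt k)$ | learned metric | $k\sqrt{(\log k)/d}$ |
| $(d,s)$ fixed | greedy choice of $s$-sets | $k(\log k)^{1/s}$ |

The upper bounds hold for every system of the stated order. The lower bounds are worst cases over that order and concern methods that use the estimated accuracy curve. They do not exclude longer extrapolation for a particular classifier, or from a model of the raw data.
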